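\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,float,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
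\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spn}{\operatorname{span}}

\title{Phase Retrieval via Integer Relations despite an Unknown Link and an Unknown Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a structured signal $\bx_*\in\R^n$ from measurements $y_i=f(\ip{\ba_i,\bx_*})$ when neither the link $f$ nor the structure is known. For general $s$-sparse signals and sampling vectors with i.i.d.\ subgaussian entries, published polynomial-time guarantees need about $s^2$ measurements, even for $f(t)=|t|$. We construct a fixed bounded distribution for the entries, as close as desired to the Gaussian or the Rademacher law, under which a polynomial-time algorithm recovers any real $s$-sparse signal from $s+1$ phaseless measurements. The algorithm does not use the prior: $d+1$ measurements suffice whenever $\bx_*$ lies in an unknown rational subspace of dimension $d$. It does not use the link either. If $d+2$ measurements fall on an unknown affine piece of the link, it outputs a short list containing the signal, and the other measurements may be arbitrary. These results need the informative measurements to polynomially many bits, which is unavoidable when the prior is unknown. For exactly Rademacher entries and an unknown link with an affine piece, we also recover the support of a randomly perturbed sparse signal from $O(s\log n)$ measurements.
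\end{abstract}

\section{Introduction}

\subsection{Sparse phase retrieval and the quadratic barrier}

In real phase retrieval, one observes
\begin{equation}\label{eq:pr}
y_i=|\ip{\ba_i,\bx_*}|,\qquad i=1,\ldots,m,
\end{equation}
and seeks $\bx_*\in\R^n$ up to sign. An $s$-sparse signal is determined by $s+1$ generic measurements. Efficient algorithms come within a constant factor of this when the sampling matrix is assembled from codes or sparse graphs \cite{SUPER,PhaseCode}. For matrices with i.i.d.\ subgaussian entries, the published guarantees for general signals with $s\ll\sqrt n$ need $s^2$ measurements up to logarithms. This is the case from the early work \cite{LV,CLM} to the recent \cite{CM}.

For Gaussian sampling vectors there is good evidence that the square is necessary. Brennan and Bresler \cite{BB} and Lou, Bresler and Pananjady \cite{LBP} derive it for noisy models from variants of the planted clique conjecture. Arpino and Venkataramanan \cite{AV} give low-degree evidence that applies even without noise.

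\subsection{Unknown links and unknown priors}

Equation \eqref{eq:pr} is a special case of the single index model
\begin{equation}\label{eq:sim}
y_i=f(\ip{\ba_i,\bx_*}),\qquad i=1,\ldots,m.
\end{equation}
Plan and Vershynin \cite{PV} showed that the Lasso does not need to know $f$, provided that the design is Gaussian and $f$ correlates with a linear function. Neykov, Wang and Liu \cite{NWL} treated links that correlate with the square, using $O(s^2\log n)$ samples. Tan \cite{Tan}, whose paper is our starting point, extended this to symmetric i.i.d.\ subgaussian entries for \emph{admissible} signals, whose nonzero entries share one magnitude. He asked whether $s^2$ can be improved, whether non-Gaussian guarantees extend to other signals, and whether priors other than sparsity can be used efficiently.

Efficient methods generally have the prior built in. For instance, message passing with spatially coupled matrices \cite{DJM} reaches the information limit of Wu and Verd\'u \cite{WV} for linear measurements, but it is given the law of the signal. Phase retrieval with a generative prior \cite{HLV} uses the network, and assumes that its weights are random. Decoders that need no prior exist \cite{JMB}, but they rely on exhaustive search.

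One can also weaken \eqref{eq:sim} and ask that the model be correct on only a fraction $p$ of the data. For linear links this is list-decodable regression. With Gaussian covariates it can be solved in time $n^{\mathrm{poly}(1/p)}$ \cite{KKK}, and there are statistical query lower bounds of the same form \cite{DKPPS}.

\subsection{Lattice methods}

Our main tool is basis reduction \cite{LLL}, analyzed by a union bound over integer relations as in work on subset sum \cite{LO,Frieze}. It solves unstructured Gaussian phase retrieval from $n+1$ measurements \cite{AHSS,SZB}. The closest work to ours is by Gamarnik and Zadik \cite{GZ} and by Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{GKZ}. They recover a signal from one very precise linear or phaseless measurement, provided that its entries are rationals of bounded size or come from a known finite alphabet. Our signals have arbitrary real entries, and we use the measurements themselves as the alphabet.

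This step has a counterpart over finite fields. Decoders for interleaved and rank-metric codes read the span of the error values from the syndrome \cite{MK,GMRZ}. Here the step has to be carried out with finite precision, with identically distributed entries, with no Diophantine condition on the signal, and without knowing which measurements are valid.

\subsection{Contributions}

We give one sampling distribution in the class considered in \cite{Tan}, and one polynomial-time algorithm, with the following guarantees. Any signal in a rational subspace of dimension $d$ is recovered from $d+1$ phaseless measurements, and the subspace need not be known. If the link is also unknown, then $d+2$ measurements on an affine piece of it suffice. With $O(d)$ phaseless measurements, one draw of the matrix works for all such signals at once, even if a constant fraction of the measurements is corrupted adversarially. All three follow from a general theorem, which says that all but $d$ of the valid measurements individually reveal the gradient of the function that produced them.

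The distribution is constructed for the purpose, and valid measurements may carry only exponentially small noise. We show that high precision and some rigidity of the link are both necessary when the prior is unknown. Finally, we apply the same ideas to the unmodified Rademacher model of \cite{Tan}.

\subsection{Notation}

Vectors and matrices are set in bold, and $\norm{\cdot}_\infty$ is the largest magnitude of an entry. We write $\be_i$ for the standard basis vectors and $\odot$ for the entrywise product. Running times count bit operations, and our algorithms read only polynomially many bits of each real input.

\section{Main results}

Put $B_t=2^{2^t}$, so that $B_{t+1}=B_t^2$. Our distribution is a series of random signs with long gaps.

\begin{assumption}[Sampling distribution]\label{ass:Z}
Fix $t_0\ge1$ and a symmetric random variable $Z_0$ with values in $2^{-B_{t_0}}\Z\cap[-B_{t_0},B_{t_0}]$. The entries of $\ba_1,\ldots,\ba_m$ are independent copies of
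\[
Z=Z_0+\sum_{t\ge t_0}\ \sum_{B_t<r\le 2B_t}\sigma_r2^{-r},
\]
where the $\sigma_r$ are uniform signs, independent of each other and of $Z_0$.
\end{assumption}

This law need not depend on $n$, $m$ or the signal, and $|Z-Z_0|\le 2^{-B_{t_0}}$. One may take $Z_0$ to be a Rademacher variable, or a rounded and truncated Gaussian. In either case $Z$, scaled to unit variance, satisfies Assumption 2.1 of \cite{Tan}.

\begin{definition}[Signal class]
For positive integers $d$ and $b$, let $\cR(d,b)$ be the set of vectors $\bM\bth$ with $\bM\in\Z^{n\times d}$, $\bth\in\R^d$ and $\norm{\bM}_\infty,\norm{\bth}_\infty\le2^b$.
\end{definition}

The entries of $\bth$ are arbitrary real numbers in this range. For a suitable $b$ of polynomial size, the class contains the following bounded signals.
\begin{itemize}
\item Vectors that are $s$-sparse, in the standard basis or in any dictionary with fixed-point entries ($d=s$).
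\item Vectors whose entries have at most $d$ distinct nonzero magnitudes. Admissible signals have $d=1$. If the entries are i.i.d.\ from a law whose non-atomic part has mass $\rho$, then $d\le(\rho+o(1))n$ with high probability.
\item Outputs of any ReLU network with fixed-point weights and $k$ real inputs ($d=k+1$).
\end{itemize}

The algorithm has one parameter, an integer $L\ge\max\{n,m,256,B_{t_0}\}$. Let $B$ be the smallest $B_t$ that is at least $L^7$, so that $B<L^{14}$. Set
\begin{equation}\label{eq:par}
Q=2^{2B},\qquad \delta=2^{-B^2}\le Q^{-128L^6},\qquad H=Q^{7L^2},\qquad H'=Q^{8L^2}.
\end{equation}
Cutting the series for $Z$ after $r=2B$ gives
\begin{equation}\label{eq:split}
\ba_i=\bar\ba_i+\delta\bg_i,\qquad \bar\ba_i\in Q^{-1}\Z^n,\quad \bg_i=(g_{ij})_{j\le n}\in[-1,1]^n.
\end{equation}
The vector $\bar\ba_i$ can be found by rounding $\ba_i$. From the first $i$ samples, form the vector $\bxi_i(\by)$ with entries $y_l/\delta$ and $-g_{lj}y_k$, for $k,l\le i$ and $j\le n$. It has at most $2L^3$ entries. For an integer vector $\bz=((c_l),(w_{ljk}))$ of the same length,
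\begin{equation}\label{eq:rel}
\ip{\bz,\bxi_i(\by)}=\sum_{l\le i}\Big(\frac{c_ly_l}{\delta}-\sum_{j\le n}g_{lj}\sum_{k\le i}w_{ljk}y_k\Big).
\end{equation}

\begin{algorithm}[H]
\caption{\sc Decoding by integer relations}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Samples $(\ba_1,y_1),\ldots,(\ba_m,y_m)$ and the parameter $L$.
\ENSURE For each $i$, either an answer $\hat\bx_i\in\R^n$ or no answer.
\STATE Truncate each $y_i$ to $[-Q,Q]$, and compute the splitting \eqref{eq:split}.
\FOR{$i=1,\ldots,m$}
\STATE Apply Lemma \ref{lem:lll} to $\bxi_i(\by)$ with parameters $H$ and $\delta$.
\STATE If some returned $\bz$ has $c_i\ne0$, answer with $(\hat\bx_i)_j=c_i^{-1}\sum_k w_{ijk}y_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

It suffices to read the inputs to accuracy $\delta^3$, which changes each coordinate in Step 4 by less than $1/Q$. The running time is polynomial in $L$.

In the next three theorems, Assumption \ref{ass:Z} is in force, $\epsilon\in(0,1)$, and
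\begin{equation}\label{eq:L}
L=\max\big\{B_{t_0},\ 256\lceil nm(b+3)+\log_2(1/\epsilon)\rceil\big\}.
\end{equation}
Thus the time is polynomial in $n$, $m$, $b$ and $\log(1/\epsilon)$. The algorithm is not told $d$, $\bM$ or the link.

\begin{theorem}[Recovery with an unknown prior]\label{thm:pr}
Fix $\bx_*\in\cR(d,b)$, and suppose that \eqref{eq:pr} holds with $m\ge d+1$. With probability at least $1-\epsilon$, Algorithm \ref{alg:main} gives at least one answer, and every answer is within Euclidean distance $\epsilon$ of $\bx_*$ or $-\bx_*$.
\end{theorem}

The count $d+1$ is sharp, already for linear measurements of $d$-sparse vectors. Since $Z$ has no atoms, every $d\times d$ submatrix of the sampling matrix is almost surely invertible. Hence $d$ measurements can be explained on every support.

\begin{theorem}[Recovery with an unknown link]\label{thm:link}
Fix a unit vector $\bx_*\in\cR(d,b)$ and reals $\alpha,\beta$ with $2^{-b}\le|\alpha|\le2^b$ and $|\beta|\le2^b$. Let the pairs $(\ba_i,y_i)$ be independent, with an arbitrary conditional law of $y_i$ given $\ba_i$. Outside an event of probability $\epsilon$, the following statements hold whenever
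\[
y_i=\alpha\ip{\ba_i,\bx_*}+\beta\quad\text{for at least $d+2$ indices $i$.}
\]
\begin{enumerate}
\item[(a)] One of the at most $m$ answers is within $\epsilon$ of $\alpha\bx_*$.
\item[(b)] Suppose also that \eqref{eq:sim} holds, and that the graph of $f$ is covered by the graphs of at most $2^b$ fixed $C^2$ functions $f_r$ with $|f_r(t)|,|f_r'(t)|,|f_r''(t)|\le2^b(1+|t|)^b$. Then the longest answer, scaled to unit length, is within $\epsilon$ of $\pm\bx_*$.
\end{enumerate}
\end{theorem}

If the affine relation holds with probability $p$, then $m=O((d+\log(1/\epsilon))/p)$ samples suffice. There is no correlation condition on the link. Part (a) does not even require a single index model, and the event that a measurement is valid may depend on $\ba_i$ in any way. In particular, it solves noiseless list-decodable regression under this design in time polynomial in $1/p$. If intensities $\ip{\ba_i,\bx_*}^2$ are recorded faithfully in some unknown range and distorted elsewhere, the theorem applies after taking square roots.

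\begin{theorem}[Uniform recovery with corruptions]\label{thm:unif}
Let $m>6d+8e$. With probability at least $1-\epsilon$, the sampling vectors have the following property. For every $\bx_*\in\cR(d,b)$ and every $\by$ that satisfies \eqref{eq:pr} in all but at most $e$ places, a majority vote among the answers of Algorithm \ref{alg:main}, run on $\by$ truncated to $[-2^L,2^L]$, is within $\epsilon$ of $\pm\bx_*$.
\end{theorem}

These three results are instances of a single statement, for which we need some terminology.

\begin{definition}[Models]\label{def:model}
A function $G$ on $[-2L,2L]^n$ is \emph{tame} if it is $C^2$ and its partial derivatives of orders $0$, $1$ and $2$ are bounded by $2^{L^2}$. Sample $i$ \emph{fits} $G$ if $|y_i-G(\ba_i)|\le2^{-L^{30}}$.

A \emph{model of rank} $d\le L$ is a set $\cP$ of at most $2^L$ polynomial maps $P\colon\R^n\to\R^d$. Each map must have degree at most $L$ and integer coefficients whose magnitudes sum to at most $2^L$. A \emph{parameter} is a vector $\bth\in[-2^L,2^L]^d$.
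\end{definition}

The functions $\ip{\bth,P}$ are tame, because $2^{2L}L^2(2L)^L\le2^{L^2}$.

\begin{theorem}[Recovery of gradients]\label{thm:gen}
Let Assumption \ref{ass:Z} hold, and let $L\ge\max\{n,m,256,B_{t_0}\}$. Fix a model $\cP$ of rank $d$ and a set $\cG$ of at most $2^L$ tame functions. Neither is known to the algorithm. Each of the following statements holds with probability at least $1-2^{-L-1}$.
\begin{enumerate}
\item[(i)] For all parameters $\bth$ and all $\by$, the algorithm answers at all but at most $d$ of the samples that fit some $\ip{\bth,P}$ with $P\in\cP$.
\item[(ii)] Assume that each $\ba_i$ is independent of the earlier samples $(\ba_k,y_k)_{k<i}$. Whenever sample $i$ fits some $G\in\cG$ and receives an answer, we have $\norm{\hat\bx_i-\nabla G(\ba_i)}_2\le2^{-L}$.
\item[(iii)] For all parameters $\bth$, all $P_1,\ldots,P_m\in\cP$ and all $\by$ such that every sample $i$ fits $\ip{\bth,P_i}$, at most $2d$ answers satisfy $\norm{\hat\bx_i-\nabla\ip{\bth,P_i}(\ba_i)}_2>2^{-L}$.
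\end{enumerate}
\end{theorem}

Different samples may fit different members of the model, so the theorem also covers mixtures and maxima of affine functions. It covers nonlinear pieces of a link as well. For $\bx_*\in\cR(d,b)$, a polynomial piece of fixed degree $k$ with unknown real coefficients gives a model of rank $\binom{d+k}{k}$.

Two features of these results cannot be removed. The first is high precision. The $2^n$ vectors in $\{\pm n^{-1/2}\}^n$ all lie in $\cR(1,1)$. For a given matrix, a decoder that sees $q$ bits of each measurement has at most $2^{qm}$ possible inputs. To identify these vectors up to sign with probability $1/2$, it needs $q\ge(n-2)/m$. The second feature is the exact piece of the link, which smoothness cannot replace.

\begin{proposition}[Smooth links are not enough]\label{prop:lower}
Let the sampling vectors have i.i.d.\ entries from any centered subgaussian law of unit variance. There are $c,C>0$, depending only on its subgaussian norm, such that the following holds for $n\ge C$ and $m\le cn/\log n$. For every estimator, there are a signal $\bx_*\in\cR(\lceil C\log n\rceil,1)$ with entries of magnitude in $[n^{-1/2},2n^{-1/2}]$, and a link within $1/n$ of the identity in $C^2(\R)$, for which the estimator finds the signs of $\bx_*$ from \eqref{eq:sim} with probability at most $1/2$.
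\end{proposition}

Our last result is for exactly Rademacher entries. A small random perturbation of the signal now plays the part of the vectors $\bg_i$.

\begin{theorem}[Support recovery for Rademacher measurements]\label{thm:rad}
Let the $\ba_i$ be independent and uniform on $\{\pm1\}^n$. Let $\eta\in(0,1)$ and $L\ge\max\{n,m,256,\log_2(4/\eta)\}$. Suppose that \eqref{eq:sim} holds, where:
\begin{itemize}
\item $\bx_*$ is independent of the $\ba_i$ and is supported on a fixed set $I$ of size $s\ge2$. Its entries on $I$ are independent, lie in $[-1,1]$, and have densities bounded by $2^L$.
\item On $[-n,n]$, the link $f$ is $C^2$ outside at most $2^L$ points, with $|f|,|f'|,|f''|\le2^L$. On some interval $J$ it is affine, with slope at least $2^{-L}$ in magnitude.
\end{itemize}
Algorithm \ref{alg:rad} runs in time polynomial in $L$ and $1/\eta$. Outside an event of probability $\eta$, it returns $I$ whenever at least $Cs\log(nm/\eta)$ of the numbers $\ip{\ba_i,\bx_*}$ lie in $J$. Here $C$ is an absolute constant.
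\end{theorem}

For example, take an admissible signal and perturb its nonzero entries by exponentially small independent amounts. If $J$ has constant probability, the support is found from $O(s\log n)$ measurements. The bound in \cite{Tan} for the unperturbed signal is of order $s^2\log n$.

\subsection*{Organization and proof strategy}

Consider $\bx_*=\bM\bth$. Up to errors of order $\delta$, each phaseless measurement is a rational combination of $\theta_1,\ldots,\theta_d$. Therefore $d+1$ measurements nearly satisfy a rational relation, and the entries of $\bx_*$ are nearly rational combinations of the measurements. The defect in the relation is linear in the $\bg_l$, with coefficients proportional to $\bx_*$. This gives a short integer vector that makes \eqref{eq:rel} small, as we show in Section \ref{sec:exist}.

There may be many other short relations, and we do not try to exclude them. Instead, Section \ref{sec:anti} shows that every one of them can be differentiated with respect to $\bg_i$. Differentiating \eqref{eq:rel} gives exactly the formula in Step 4. Section \ref{sec:proofs} combines these two facts. Basis reduction, the Rademacher case and the lower bound are treated in Appendices \ref{app:lll}, \ref{app:rad} and \ref{app:lower}.

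\section{Proof of results for recovery}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:pr}]
Write $\bx_*=\bM\bth$. By \eqref{eq:L}, the two maps $\ba\mapsto\pm\bM^T\ba$ form a model of rank $d$. Let $\cG$ consist of the two functions $\pm\ip{\cdot,\bx_*}$. Every sample fits one of them. Theorem \ref{thm:gen}(i) gives at least $m-d\ge1$ answers, and by (ii) each is within $2^{-L}\le\epsilon$ of $\pm\bx_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:link}]
We may assume that $m\ge d+2$. The single map $P(\ba)=(\bM^T\ba,1)$ is a model of rank $d+1$. With the parameter $(\alpha\bth,\beta)$ it gives the function $\alpha\ip{\cdot,\bx_*}+\beta$, which we put in $\cG$. At least $d+2$ samples fit this function, so one of them receives an answer by Theorem \ref{thm:gen}(i). By (ii), this answer is within $2^{-L}$ of $\alpha\bx_*$. This proves (a).

For (b), add the functions $f_r(\ip{\cdot,\bx_*})$ to $\cG$. They are tame, since $2^b(1+2L^2)^b\le2^{L^2}$. Now every sample fits a member of $\cG$, so every answer is within $2^{-L}$ of a multiple of $\bx_*$. The longest answer has length at least $2^{-b-1}$. After normalization it is within $2^{b+2-L}\le\epsilon$ of $\pm\bx_*$.
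\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
Let $\cP$ contain the maps $\ba\mapsto(\bM^T\ba,\mathbf 0)\in\R^{d+e}$ for all integer matrices with $\norm{\bM}_\infty\le2^b$, together with the constant maps $\be_{d+1},\ldots,\be_{d+e}$. There are at most $2^{(b+2)nd}+e\le2^L$ maps, so $\cP$ is a model of rank $d+e$. We work on the events in Theorem \ref{thm:gen}(i) and (iii), which depend only on the sampling vectors.

Let $\bx_*=\bM\bth$ and $\by$ be given. Truncation leaves the valid measurements unchanged. Append the truncated corrupted values to $\bth$, padding with zeros. Every sample then fits a function of the model. Apart from the corrupted indices, at most $3(d+e)$ indices have a missing or inaccurate answer. Since $3d+4e<m/2$, more than $m/2$ answers are within $2^{-L}$ of $\pm\bx_*$.

The vote selects any answer that is within $2^{1-L}$, up to sign, of more than $m/2$ answers. Such an answer exists, and it is within $3\cdot2^{-L}\le\epsilon$ of $\pm\bx_*$.
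\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
The truncation in Step 1 does not change which samples fit a tame function, so we assume that it has been done. Part (i) follows from Lemma \ref{lem:gp} and Proposition \ref{prop:exist}.

For the other parts, note that $2^{8L^3}H\le H'$. By Lemma \ref{lem:lll}, every vector returned in round $i$ satisfies
\begin{equation}\label{eq:short}
\norm{\bz}_2\le H',\qquad|\ip{\bz,\bxi_i(\by)}|\le H'\delta.
\end{equation}
Note also that the tolerance $2^{-L^{30}}$ in Definition \ref{def:model} is at most $\delta^2$.

To prove (ii), fix $i$ and $G\in\cG$, and condition on the earlier samples. Apply Proposition \ref{prop:anti} with $u_k=y_k$ for $k<i$. By a union bound over $i$ and $G$, no $\ba_i$ is misleading in the sense of that proposition, except with probability $m2^LQ^{18L^5}\delta\le1/Q$. Suppose that this is so, and that sample $i$ fits $G$ and receives an answer. Since $|c_i|\ge1$, each coordinate of $\hat\bx_i-\nabla G(\ba_i)$ is at most $3/Q$ in magnitude, including the rounding error. Finally, $3\sqrt n/Q\le2^{-L}$.

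To prove (iii), first fix $P_1,\ldots,P_m$ and a parameter $\bth'\in\delta^2\Z^d$. Put $G_k=\ip{\bth',P_k}$. Let $\mathcal M_i$ be the event that $\ba_i$ is misleading for $G=G_i$ and $u_k=G_k(\ba_k)$. It depends only on $\ba_1,\ldots,\ba_i$, and its probability given $\ba_1,\ldots,\ba_{i-1}$ is at most $Q^{18L^5}\delta$. Hence $2d+1$ or more of these events occur with probability at most $2^m(Q^{18L^5}\delta)^{2d+1}$. Summing over $\bth'$ and the $P_k$, and using $2d+1\le3L$, gives
\[
(2^{L+2}\delta^{-2})^d\cdot2^{Lm}\cdot2^m(Q^{18L^5}\delta)^{2d+1}\le Q^{55L^6}\delta\le1/Q.
\]

Outside this event, take any $\bth$, $(P_k)$ and $\by$ as in (iii). Round $\bth$ towards zero to get $\bth'\in\delta^2\Z^d$. This changes each $\ip{\bth,P_k}$ and its first derivatives by at most $2^{L^2}\delta^2$. In particular, $|y_k-G_k(\ba_k)|\le Q\delta^2$ for every $k$. If $\mathcal M_i$ does not occur, an answer in round $i$ therefore has error at most $4/Q$ in each coordinate. This covers all but $2d$ indices.
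\end{proof}

\section{Existence of short relations}\label{sec:exist}

We first record the properties of \eqref{eq:split} that are used below. All entries of the $\bar\ba_i$ and the $\bg_i$ are independent. The block $B<r\le2B$ of the series takes $2^B$ equally likely values. The next block, divided by $\delta$, is uniform on $1/\delta$ points with spacing $2\delta$. Conditioning on the remaining terms, we get
\begin{equation}\label{eq:small}
\P\{(\bar\ba_i)_j=t\}\le2^{-B},\qquad\P\{g_{ij}\in J\}\le|J|/2+\delta
\end{equation}
for every real $t$ and every interval $J$.

Both $\ba_i$ and $\bar\ba_i$ lie in $[-2L,2L]^n$. Since $n^22^{L^2}\le Q/2$, Taylor's theorem shows that every tame $G$ satisfies
\begin{equation}\label{eq:taylor}
\begin{gathered}
|G(\ba_i)-G(\bar\ba_i)|\le Q\delta/2,\qquad|\partial_jG(\ba_i)-\partial_jG(\bar\ba_i)|\le Q\delta/2,\\
|G(\ba_i)-G(\bar\ba_i)-\delta\ip{\bg_i,\nabla G(\bar\ba_i)}|\le Q\delta^2/2.
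\end{gathered}
\end{equation}

\begin{lemma}[General position]\label{lem:gp}
Let $\cP$ be a model. With probability at least $1-2^{-L-1}$, the following holds for all $l\le m$, all $K\subset\{1,\ldots,m\}\setminus\{l\}$, and all choices of $P$ and $(P_k)_{k\in K}$ in $\cP$. If $P(\bar\ba_l)$ lies in $E=\spn\{P_k(\bar\ba_k):k\in K\}$, then $P(\R^n)\subset E$.
\end{lemma}

\begin{proof}
Fix one choice and condition on $(\bar\ba_k)_{k\in K}$, which determines $E$. If $P(\R^n)\not\subset E$, there is a linear functional $\phi$ that vanishes on $E$ and for which $\phi\circ P$ is a nonzero polynomial. By Lemma \ref{lem:sz} and \eqref{eq:small}, this polynomial vanishes at $\bar\ba_l$ with probability at most $L2^{-B}$. There are at most $m(2^L+1)^m\le2^{2L^2}$ choices, and $B\ge L^7$.
\end{proof}

\begin{proposition}[Few missing answers]\label{prop:exist}
On the event of Lemma \ref{lem:gp}, the conclusion of Theorem \ref{thm:gen}(i) holds.
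\end{proposition}

\begin{proof}
Let $S$ be the set of samples that fit a function of the model. For $k\in S$, choose $P_k$ such that sample $k$ fits $\ip{\bth,P_k}$, and put $\bv_k=P_k(\bar\ba_k)\in\R^d$. All but at most $d$ indices $i\in S$ satisfy
\[
\bv_i\in E:=\spn\{\bv_k:k\in S,\ k<i\}.
\]
We show that every such $i$ receives an answer.

Let $K\subset S\cap\{1,\ldots,i-1\}$ index a basis of $E$. There is a relation $\sum_l\gamma_l\bv_l=0$ supported on $K\cup\{i\}$, with $\gamma_i=1$. If $\gamma_l\ne0$, then $\bv_l$ is in the span of the other vectors of the relation, and that span is contained in $E$. Lemma \ref{lem:gp} gives $P_l(\R^n)\subset E$. The derivatives of $P_l$ therefore also take values in $E$, and we can write
\begin{equation}\label{eq:lambda}
\partial_jP_l(\bar\ba_l)=\sum_{k\in K}\lambda_{ljk}\bv_k.
\end{equation}
Set all other $\lambda_{ljk}$ to zero.

After multiplication by $Q^L$, the vectors $\bv_k$ and $\partial_jP_l(\bar\ba_l)$ have integer entries bounded by $Q^L2^{L^2}$. Every minor formed from them is at most $D:=Q^{2L^2}$ in magnitude. Let $\Delta$ be a nonzero maximal minor of the scaled basis, with $\Delta=1$ if $K$ is empty. By Cramer's rule, the numbers $\Delta\gamma_l$ and $\Delta\lambda_{ljk}$ are integers bounded by $D$. Define $\bz$ by
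\[
c_l=\Delta^2\gamma_l,\qquad w_{ljk}=\Delta^2\gamma_l\lambda_{ljk}.
\]
Its entries are integers bounded by $D^2$, so $\norm{\bz}_2\le H$. Moreover, $c_i\ne0$.

It remains to estimate \eqref{eq:rel}. For $k,l\in S$, the bounds \eqref{eq:taylor} give
\[
|y_k-\ip{\bth,\bv_k}|\le Q\delta,\qquad
\Big|\frac{y_l-\ip{\bth,\bv_l}}{\delta}-\sum_jg_{lj}\ip{\bth,\partial_jP_l(\bar\ba_l)}\Big|\le Q\delta.
\]
Substitute \eqref{eq:lambda} into the second inequality and then use the first. Whenever $\gamma_l\ne0$, this yields
\[
\Big|\frac{y_l}{\delta}-\sum_{j,k}g_{lj}\lambda_{ljk}y_k-\frac{\ip{\bth,\bv_l}}{\delta}\Big|\le2L^2DQ\delta.
\]
Multiply by $c_l$ and sum over $l$. The terms $\ip{\bth,\bv_l}$ cancel, leaving
\[
|\ip{\bz,\bxi_i(\by)}|\le2L^3D^3Q\delta\le H\delta.
\]
By Lemma \ref{lem:lll}, $\bz$ lies in the span of the vectors returned in round $i$. At least one of them must have $c_i\neq0$.
\end{proof}

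\section{Anti-concentration of relations}\label{sec:anti}

We now show that a relation is very unlikely to be small unless its derivative in $\bg_i$ is small too. Nothing is assumed about the earlier measurements, which is why arbitrary misspecification is harmless.

\begin{proposition}[Relations can be differentiated]\label{prop:anti}
Fix $i\le m$, values of $\ba_1,\ldots,\ba_{i-1}$, reals $u_1,\ldots,u_{i-1}$ and a tame function $G$. Put $\bu=(u_1,\ldots,u_{i-1},G(\ba_i))$. Call $\ba_i$ \emph{misleading} if there are $\by\in\R^i$ with $\norm{\by-\bu}_\infty\le Q\delta^2$, an integer vector $\bz$ satisfying \eqref{eq:short}, and an index $j$ such that
\begin{equation}\label{eq:wrong}
\Big|c_i\partial_jG(\ba_i)-\sum_kw_{ijk}y_k\Big|>2/Q.
\end{equation}
Then $\ba_i$ is misleading with probability at most $Q^{18L^5}\delta$.
\end{proposition}

\begin{proof}
Fix $j$ and an integer vector $\bz$ with $\norm{\bz}_2\le H'$. Condition on $\bar\ba_i$ and on every entry of $\bg_i$ other than $g_{ij}$. The following quantities are then deterministic:
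\[
\bar\bu=(u_1,\ldots,u_{i-1},G(\bar\ba_i)),\qquad\rho=c_i\partial_jG(\bar\ba_i)-\sum_kw_{ijk}\bar u_k.
\]
By \eqref{eq:rel}, there is a deterministic $\kappa$ such that
\[
\ip{\bz,\bxi_i(\bar\bu)}+c_i\ip{\bg_i,\nabla G(\bar\ba_i)}=\kappa+\rho g_{ij}.
\]

Let $\norm{\by-\bu}_\infty\le Q\delta^2$. By \eqref{eq:taylor} we have $\norm{\by-\bar\bu}_\infty\le Q\delta$, so each product entry of $\bxi_i(\by)$ is within $Q\delta$ of the corresponding entry of $\bxi_i(\bar\bu)$. The same is true of the entries $y_l/\delta$ with $l<i$. The remaining entry $y_i/\delta$ is within $2Q\delta$ of $\bar u_i/\delta+\ip{\bg_i,\nabla G(\bar\ba_i)}$. Consequently,
\[
|\ip{\bz,\bxi_i(\by)}-\kappa-\rho g_{ij}|\le2\norm{\bz}_1Q\delta.
\]
Similarly, the left side of \eqref{eq:wrong} differs from $|\rho|$ by at most $\norm{\bz}_1Q\delta\le1/Q$.

It follows that \eqref{eq:short} and \eqref{eq:wrong} can hold for some such $\by$ only if
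\[
|\rho|>1/Q\qquad\text{and}\qquad|\kappa+\rho g_{ij}|\le Q^{9L^2}\delta.
\]
This confines $g_{ij}$ to a fixed interval of length at most $2Q^{9L^2+1}\delta$. By \eqref{eq:small}, the probability is at most $Q^{10L^2}\delta$. There are at most $L(3H')^{2L^3}\le Q^{17L^5}$ pairs $(j,\bz)$, and a union bound finishes the proof.
\end{proof}

\section{Conclusion and discussion}

For a suitable i.i.d.\ design and precise data, efficient recovery needs only one measurement more than the number of real parameters. The algorithm does not have to know how those parameters enter the signal or the link, or which measurements are valid. In particular, no quadratic lower bound for noiseless sparse phase retrieval can hold throughout the subgaussian class of \cite{Tan}, or throughout any Wasserstein neighborhood of the Gaussian law.

This does not settle the problem for exactly Gaussian vectors. Our distribution is singular, and the proof depends on the gap between its two scales. The results are also consistent with \cite{BB,LBP}, which concern substantial noise, and with \cite{AV}, which concerns low-degree methods. We have not optimized any exponents, and Algorithm \ref{alg:main} is not meant to be practical.

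Three questions remain. Theorem \ref{thm:rad} needs a random perturbation of the signal, and we do not know how to beat $s^2$ for exactly admissible signals with exactly Rademacher entries. Complex phase retrieval gives a model of rank about $d^2$, and a linear bound seems to need a new idea. Finally, curved priors such as low-rank matrices are not covered by finitely many rational subspaces of small dimension. It would be interesting to know whether they too can be used efficiently without being known.

\appendix

\section{Results on lattices and polynomials}\label{app:lll}

Both facts in this section are standard, and we give them in the form used above.

\begin{lemma}[Finding all short relations]\label{lem:lll}
Let $H\ge1$ and $0<\delta<1$, and suppose that the entries of $\bxi\in\R^N$ are given to accuracy $\delta/2$. In time polynomial in $N$, $\log H$ and $\log((2+\norm{\bxi}_\infty)/\delta)$, one can compute a list of at most $N$ integer vectors with the following properties.
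\begin{enumerate}
\item Every listed $\bz$ satisfies $\norm{\bz}_2\le2^{4N}H$ and $|\ip{\bz,\bxi}|\le2^{4N}H\delta$.
\item The span of the list contains every $\bz\in\Z^N$ with $\norm{\bz}_2\le H$ and $|\ip{\bz,\bxi}|\le H\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compute $\mathbf q\in\Z^N$ with $\norm{\mathbf q-\bxi/\delta}_\infty\le1$, and consider the lattice $\{(\bz,\ip{\bz,\mathbf q}):\bz\in\Z^N\}$. By \cite[(1.7) and (1.26)]{LLL}, one can find in polynomial time a basis $\mathbf b_1,\ldots,\mathbf b_N$ whose Gram--Schmidt vectors satisfy $\norm{\mathbf b_l}_2\le2^{N/2}\norm{\mathbf b_r^*}_2$ for $l\le r$. List the $\bz$-parts of the basis vectors of length at most $3\sqrt N\,2^{N/2}H$. The first property holds because $3\sqrt N(1+\sqrt N)2^{N/2}\le2^{4N}$.

A vector $\bz$ as in the second property gives a lattice vector of length at most $3\sqrt NH$. If $\mathbf b_r$ is the last basis vector in its expansion, then $\norm{\mathbf b_r^*}_2\le3\sqrt NH$. Hence all of $\mathbf b_1,\ldots,\mathbf b_r$ are listed.
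\end{proof}

\begin{lemma}[Schwartz--Zippel]\label{lem:sz}
Let $X_1,\ldots,X_n$ be independent, with no atom of mass above $q$. A nonzero real polynomial of degree $k$ vanishes at $(X_1,\ldots,X_n)$ with probability at most $kq$.
\end{lemma}

\begin{proof}
Let $r$ be the degree in the last variable. By induction, the coefficient of $X_n^r$ vanishes with probability at most $(k-r)q$. When it does not vanish, at most $r$ values of $X_n$ are roots.
\end{proof}

\section{Support recovery using Rademacher measurements}\label{app:rad}

Let $\bA_1,\ldots,\bA_n\in\{\pm1\}^m$ be the columns of the sampling matrix. Like the reweighted covariance matrix in \cite{NWL,Tan}, our algorithm tests whether the products $\bA_j\odot\bA_k$ depend on $\by$. It compares them with the integer relations among the measurements.

\begin{algorithm}[H]
\caption{\sc Support recovery from random signs}\label{alg:rad}
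\begin{algorithmic}[1]
\REQUIRE The samples and the parameters $L$ and $\eta$.
\ENSURE An estimate of the support $I$.
\STATE Apply Lemma \ref{lem:lll} to $\by$ with parameters $H_0=L^{2L}$ and $\delta_0=2^{-6L^3}$. Let $R\subset\R^m$ be the span of the returned vectors.
\STATE For $\bsig\in\{\pm1\}^m$, define $T(\bsig)=\{i:\be_i\in R+\bsig\odot R\}$.
\STATE Let $T_0$ be the intersection of the sets $T(\bsig)$ over $N_0=\lceil4n^2m/\eta\rceil$ independent uniform choices of $\bsig$.
\STATE Return all $j$ for which $T_0\not\subset T(\bA_j\odot\bA_k)$ for some $k\ne j$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[A vector spanned by most halves]\label{lem:half}
Let $(\bv_k)_{k\in S}$ be vectors in $\R^r$, with $|S|>hr$ for a positive integer $h$. There is an index $i_0\in S$ with the following property. If every other index is kept independently with probability $1/2$, then $\bv_{i_0}$ is in the span of the kept vectors with probability at least $1-r2^{-h}$.
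\end{lemma}

\begin{proof}
For $l=1,\ldots,h$, let $F_l$ be the span of the vectors not yet removed, and remove a set $K_l$ of them that forms a basis of $F_l$. Some index $i_0$ remains, and $F_1\supset\cdots\supset F_h\ni\bv_{i_0}$.

Let $U_l$ be the span of the kept vectors from $K_1,\ldots,K_l$. Put $D_l=\dim((F_l+U_l)/U_l)$, with $U_0=\{0\}$ and $D_0=r$. The space $(F_l+U_{l-1})/U_{l-1}$ has dimension at most $D_{l-1}$ and has a basis drawn from $K_l$. Each member of this basis is kept with probability $1/2$, so $\E D_l\le\E D_{l-1}/2$. Thus $\P\{D_h\ne0\}\le r2^{-h}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rad}]
Write $t_i=\ip{\ba_i,\bx_*}$ and $S=\{i:t_i\in J\}$. Almost surely, no $t_i$ is an exceptional point of $f$ or an endpoint of $J$. We prove three claims, each of which fails with probability at most $\eta/4$. Together they show that the output is $I$.

\medskip\noindent\emph{Claim 1. If $j\ne k$ and $k\notin I$, then $T_0\subset T(\bA_j\odot\bA_k)$.}
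The vector $\bA_j\odot\bA_k$ is uniform and independent of $\by$. Given $\by$, let $\pi=\P\{i\in T(\bsig)\}$ for uniform $\bsig$. Then $i\in T_0\setminus T(\bA_j\odot\bA_k)$ has probability $\pi^{N_0}(1-\pi)\le1/N_0$. Now sum over $i$, $j$ and $k$.

\medskip\noindent\emph{Claim 2. If $|S|\ge Cs\log(nm/\eta)$, then $T_0$ meets $S$.}
For $i\in S$, let $\bv_i\in\{\pm1\}^{s+1}$ be the restriction of $\ba_i$ to $I$, followed by a $1$. Every linear relation among these vectors annihilates $\by$, since $f$ is affine on $J$. By Cramer's rule, these relations are spanned by integer vectors of length at most $(s+2)!\le H_0$. They therefore all lie in $R$.

Condition on the samples and the signal, and take $i_0$ from Lemma \ref{lem:half} with $h=\lceil\log_2(4N_0(s+1)/\eta)\rceil$. With probability at least $1-\eta/4$, each $\bsig$ in Step 3 satisfies $\bv_{i_0}\in\spn\{\bv_k:k\in S,\ \sigma_k\ne\sigma_{i_0}\}$. The resulting relation $\bc\in R$, scaled so that $c_{i_0}=1$, obeys $\bc+\sigma_{i_0}\bsig\odot\bc=2\be_{i_0}$. Hence $i_0\in T_0$.

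\medskip\noindent\emph{Claim 3. If $j,k\in I$, then $T(\bA_j\odot\bA_k)$ is disjoint from $S$.}
Put $H_1=2^{4m}H_0$, $W=2^{L^2}$ and $\gamma=W^{-2L}$. Then $3m2^LH_1\le W$ and $\delta_0=W^{-6L}$.

Fix the sampling vectors, an index $j\in I$, and an integer vector $\bc$ with $\norm{\bc}_2\le H_1$. Condition on the other entries of $\bx_*$, and regard $\phi=\sum_ic_if(t_i)$ as a function of $(\bx_*)_j\in[-1,1]$. It is $C^2$ outside at most $W$ points, with $|\phi''|\le W$. Cut $[-1,1]$ into at most $6W/\gamma$ intervals of length at most $\gamma/(2W)$, inside which $\phi$ is $C^2$. If $|\phi'|\ge\gamma$ somewhere in one of these intervals, then $|\phi'|\ge\gamma/2$ throughout it. The set where $|\phi|\le W\delta_0$ then has measure at most $4W\delta_0/\gamma$ in that interval. Using the density bound, we obtain
\[
\P\{|\phi|\le W\delta_0\text{ and }|\phi'|\ge\gamma\}\le2^L\cdot24W^2\delta_0/\gamma^2\le W^{3-2L}.
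\]
There are at most $n(3H_1)^m\le W^L$ pairs $(j,\bc)$. So, except with probability $W^{3-L}\le\eta/4$, every vector $\bc$ returned in Step 1 satisfies
\[
|\ip{\bu,\bA_j\odot\bc}|<\gamma\quad\text{for all }j\in I,\qquad\text{where }\bu=(f'(t_i))_{i\le m}.
\]

Now let $j,k\in I$ and $i\in T(\bA_j\odot\bA_k)$. Multiplying entrywise by $\bA_j$ shows that $\be_i\in\bA_j\odot R+\bA_k\odot R$. Thus $\be_i$ is a combination of at most $m$ linearly independent integer vectors of the form $\bA_j\odot\bc$ or $\bA_k\odot\bc$, with $\bc$ returned in Step 1. By Cramer's rule and Hadamard's inequality, the coefficients are at most $H_1^m$ in magnitude. Hence $|f'(t_i)|\le mH_1^m\gamma\le W^{-L}<2^{-L}$, and so $i\notin S$.
\end{proof}

\section{A lower bound for smooth links}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
It is enough to bound the success probability of a deterministic estimator for a random signal and a random link. Let $d=\lceil C_1\log n\rceil$ and $\tau=n^{-3}$. Take $\bx_*=(\bth,\bsig)/\sqrt n$, with $\bth$ uniform on $[1,2]^d$ and $\bsig$ uniform on $\{\pm1\}^{n-d}$. This vector lies in $\cR(d+1,1)$. Fix a smooth $\psi\colon\R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. Put
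\[
f(t)=t+\tau^3\sum_{k\in\Z}\zeta_k\psi(t/\tau-k),
\]
where the $\zeta_k$ are independent and uniform on $[-1,1]$. This link is within $O(\tau)$ of the identity in $C^2(\R)$.

By the Paley--Zygmund inequality, two independent entries of the sampling matrix differ by at least $1$ with probability bounded below. If $C_1$ is large, then with probability $1-o(1)$ any two rows differ by at least $1$ in one of the first $d$ coordinates. For such rows, the numbers $t_i=\ip{\ba_i,\bx_*}$ satisfy $\P\{|t_i-t_l|\le3\tau\}\le6\tau\sqrt n$. A union bound and Chebyshev's inequality show that, with probability $1-o(1)$, the $t_i$ are $3\tau$-separated and lie in $[1-n,n-1]$. Call this event $\mathcal E$.

On $\mathcal E$, each $y_i$ contains a term $\tau^3\zeta_k$ that appears in no other measurement. Given the matrix and the signal, $\by$ therefore has a density that is bounded by $(2\tau^3)^{-m}$ and supported in $[-n,n]^m$. For a fixed matrix, the sets of $\by$ on which the estimator reports different values of $\bsig$ are disjoint. The probability that $\mathcal E$ occurs and the estimator is right is thus at most
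\[
2^{d-n}(2n)^m(2\tau^3)^{-m}=2^{d-n}n^{10m}.
\]
This is $o(1)$ when $m\le cn/\log n$ and $c$ is small.
\end{proof}

\end{document}
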